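\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\opp}{{\bar\sigma}}

\title{Positions versus colours: ETH-tight bounds for solving\\ Muller games and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coloured Muller game with $n$ positions and $k$ colours can be decided in time $k^{O(k)}n^{O(1)}$, and also in time $2^{O(n)}$. Under the Exponential Time Hypothesis (ETH) the first bound is optimal, but the known hard games have $k\le\sqrt n$. Liang, Khoussainov and Xiao asked whether better algorithms exist when $k$ lies between $\sqrt n$ and about $n/\log n$. Assuming ETH, we determine the optimal exponent, up to a constant factor, for every regularly growing $k$ between $\log n$ and $n$. On general arenas the optimal running time is $2^{\Theta(\min\{n,\,k\log k\})}$, so $n/\log n$ colours already force exponential time. On planar arenas it is $2^{\Theta(k\log\min\{k,\,2n/k\})}$, which is subexponential whenever $k=o(n)$. The latter upper bound comes from a new algorithm. It is unconditional and holds for all arenas that exclude a fixed minor. The same results hold for Rabin and Streett games with $k$ pairs. We also show that under the Strong ETH the dependence $k!$ is essentially optimal already on arenas with $O(k\log k)$ positions, and that all coloured Muller games can be decided in time $2^{n/2+k}$, up to polynomial factors.
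\end{abstract}

\section{Introduction}

Many problems in the verification and synthesis of reactive systems reduce to finding the winner of an infinite game on a finite graph. The graph describes the system and the winning condition describes the specification. An instance therefore has two sizes: the number of positions, and the number of colours or pairs in the condition. This paper studies how the two together determine the cost of finding the winner. We begin with the definitions.

\begin{definition}
An \textbf{arena} $\mathcal A=(V_0,V_1,E)$ is a finite directed graph on a disjoint union $V=V_0\cup V_1$ of \textbf{positions}, each of which has a successor. A \textbf{play} is an infinite path $\rho=v_0,v_1,\ldots$, in which Player $\sigma$ selects $v_{i+1}$ when $v_i\in V_\sigma$. The set of positions that occur infinitely often in $\rho$ is $\Inf(\rho)$.
\end{definition}

Arenas are often required to be bipartite. Our algorithms do not need this, and all our hard instances satisfy it. Planarity, treewidth and minors refer to the underlying undirected graph.

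\begin{definition}
We consider the following games on an arena $\mathcal A$.
\begin{enumerate}
\item A \textbf{multicoloured Muller game}, or Emerson--Lei game, is $\G=(\mathcal A,\lambda,\Omega)$, where $\lambda:V\to2^C$ for a set $C$ of colours, and $\Omega\subseteq2^C$. Put $\lambda(X)=\bigcup_{v\in X}\lambda(v)$. Player 0 wins $\rho$ if $\lambda(\Inf(\rho))\in\Omega$.
\item A \textbf{coloured Muller game} is the special case in which every position has exactly one colour.
\item A \textbf{Rabin game} is given by pairs $(U_1,F_1),\ldots,(U_k,F_k)$ of sets of positions. Player 0 wins $\rho$ if, for some $i$, the set $\Inf(\rho)$ meets $U_i$ and avoids $F_i$. In a \textbf{Streett game}, Player 0 wins if there is no such $i$.
\item A \textbf{KL game} \cite{LKX23} is, up to notation, a Rabin game in which every $U_i$ is a singleton.
\end{enumerate}
Player 1 wins the plays that Player 0 does not win.
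\end{definition}

Throughout, $n=|V|$, and the \textbf{parameter} $k$ is the number of colours or pairs. Logarithms are binary. Unless stated otherwise, $\Omega$ is given by a Boolean circuit. Our algorithms only test membership in $\Omega$, so a table would serve as well. The notation $O^*$ hides factors polynomial in $n$, $k$ and the cost of one such test.

All these games are determined: $V$ is partitioned into the sets $\Win_0$ and $\Win_1$ from which Player 0 and Player 1, respectively, have winning strategies \cite{McN,Zie}. To \textbf{decide} a game is to compute this partition.

\section{Background}

\subsection{Known algorithms and lower bounds}\label{S:known}

One line of work treats $k$ as small. It starts with the recursive algorithms of McNaughton \cite{McN} and Zielonka \cite{Zie}. Calude, Jain, Khoussainov, Li and Stephan \cite{CJKLS} decide coloured Muller games in time $O^*(k^{O(k)})$. This extends to multicoloured games, since a position can be replaced by a path that lists its colours. Majumdar, Sa\u{g}lam and Thejaswini \cite{MST} decide Rabin and Streett games in time $O^*((k!)^{1+o(1)})$. Hausmann, Jurdzi\'nski and Piterman \cite{HJP} give universal-tree algorithms for Streett and Emerson--Lei games, again with a factor $k!$.

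A second line treats $k$ as large. Liang, Khoussainov and Xiao decide all these games by dynamic programming over subarenas, first in time $O^*(3^n)$ \cite{LKX23} and then in time $O^*(2^n)$ \cite{LKX25}. Di Stasio and Vardi \cite{DV} also obtain $2^{O(n)}$ bounds for Rabin games. The two lines cross where $k^k=2^{\Theta(n)}$, that is, at $k=\Theta(n/\log n)$. Games beyond this point are called \emph{large} in \cite{LKX23}.

Calude et al.\ \cite{CJKLS} show that ETH excludes time $2^{o(k\log k)}n^{O(1)}$. Casares, Pilipczuk, Pilipczuk, Souza and Thejaswini \cite{CPPST} give a simpler proof through Rabin games. As observed in \cite{LKX23,LKX25}, both reductions produce games with $k\le\sqrt n$. Whether better algorithms exist between $\sqrt n$ and the crossing point is posed as an open question in \cite[Section~3]{LKX23}.

\subsection{Basic concepts}

The opponent of Player $\sigma$ is Player $\opp$. A set $D\subseteq C$ \textbf{favours} Player 0 if $D\in\Omega$, and Player 1 otherwise. For $c\in C$ we put $V^c=\{v\mid c\in\lambda(v)\}$.

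\begin{definition}
A \textbf{subarena} is a possibly empty set $X\subseteq V$ in which every position has a successor. We write $\G(X)$ for the game restricted to $X$, and $\Win_\sigma(X)$ for its winning regions. Following \cite{LKX23}, Player $\sigma$ \textbf{fully wins} $X$ if $\Win_\sigma(X)=X$. A subarena $Y\subseteq X$ is a \textbf{$\sigma$-trap} in $X$ if no edge leads from $Y\cap V_\sigma$ to $X\setminus Y$. A \textbf{$\sigma$-dominion} of $X$ is a nonempty $\opp$-trap in $X$ that Player $\sigma$ fully wins.
\end{definition}

We use three standard facts. Every $\sigma$-dominion of $X$ lies in $\Win_\sigma(X)$. The set $\Win_\sigma(X)$ is empty or a $\sigma$-dominion of $X$. A $\sigma$-dominion of a $\opp$-trap in $X$ is a $\sigma$-dominion of $X$. The \textbf{$\sigma$-attractor} of a set $T$ consists of the positions from which Player $\sigma$ can force a visit to $T$.

The length $|\varphi|$ of a CNF formula is its number of literal occurrences. By the sparsification lemma \cite{IPZ}, we may use the two hypotheses in the following forms.
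\begin{itemize}
\item \textbf{ETH.} For some $\delta>0$, satisfiability of 3-CNF formulas of length $N$ cannot be decided in time $O(2^{\delta N})$.
\item \textbf{Strong ETH (SETH).} For every $\eta>0$ there is $d$ such that satisfiability of CNF formulas with $N$ variables and length at most $dN$ cannot be decided in time $O(2^{(1-\eta)N})$.
\end{itemize}

To state lower bounds at a prescribed number of colours, we let $k$ be a function of $n$.

\begin{definition}
A \textbf{colour bound} is a nondecreasing integer function $\kappa$, computable in time polynomial in $n$, such that $\log n\le\kappa(n)\le n$ and $\kappa(n+1)\le2\kappa(n)$ for all large $n$.
\end{definition}

\section{Our contribution}

For $2\le k\le n$ define
\[
f_1(n,k)=\min\{n,\ k\log k\},\qquad f_2(n,k)=k\log\min\{k,\ 2n/k\}.
\]
We have three main results.

\begin{itemize}
\item \emph{General arenas.} Under ETH, coloured Muller games require time $2^{\Omega(f_1(n,k))}$ for every colour bound $k=\kappa(n)$ (Theorem~\ref{T:eth}). So the better of the two known algorithms is always optimal, up to a constant factor in the exponent. This answers the question of \cite{LKX23}. Under SETH we also obtain the constant just below the crossing point: for each $\varepsilon>0$, time $(k!)^{1-\varepsilon}$ is impossible already with $O_\varepsilon(k\log k)$ positions (Theorem~\ref{T:seth}). By the $O^*(2^n)$ algorithm, $o(k\log k)$ positions would not suffice. The key step is to read $\Theta(k\log k)$ independent bits out of an ordering of the colours with a constant number of positions per bit.

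\item \emph{Planar and minor-free arenas.} Here a better algorithm does exist. On arenas that exclude a fixed minor, we decide multicoloured Muller games in time $O^*(2^{O(f_2(n,k))})$ (Theorem~\ref{T:minor}). For example, with $n/\log n$ colours the time is $2^{O(n\log\log n/\log n)}$. Under ETH the exponent $f_2$ is optimal for every colour bound, already on planar arenas of treewidth two (Theorem~\ref{T:eth}). The key step is to bound the number of subgames by the number of cells of a hyperplane arrangement in dimension $O(k)$.

\item \emph{A smaller base for large games.} On all arenas, we decide multicoloured Muller games in time $O^*(2^{n/2+k})$ (Theorem~\ref{T:half}). This improves on $O^*(2^n)$ for $k<n/2$, and the base tends to $\sqrt2$ when $k=o(n)$.
\end{itemize}

Section~\ref{S:app} transfers these results to Rabin and Streett games, with $2k$ in place of $k$ in the third. The table gives the optimal exponent under ETH, up to constant factors, for a colour bound $k$ and a fixed $\varepsilon>0$.

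\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||c|c|c||}
\hline
Number of colours or pairs & General arenas & Planar arenas\\
\hline\hline
$\log n\le k\le n^{1-\varepsilon}$ & $k\log k$ & $k\log k$\\
\hline
$n^{1-\varepsilon}\le k\le n/\log n$ & $k\log k$ & $k\log(2n/k)$\\
\hline
$n/\log n\le k\le n$ & $n$ & $k\log(2n/k)$\\
\hline
\end{tabular}
\end{center}

The second result also explains why the first needs a new kind of arena. After a constant-factor duplication of positions, the hard arenas of \cite{CPPST} are trees with edges back to the root. Such arenas are planar, so when $n=k^{1+o(1)}$ their games can be decided in time $O^*(2^{o(k\log k)})$.

\section{Lower bounds for coloured Muller games}\label{S:lower}

We store a truth assignment in the switch settings of a butterfly network, and then turn the network into an arena. The idea of placing some colours among a chain of marker colours appears in \cite{CPPST}. The digit-by-digit routing in Lemma~\ref{L:network} is classical \cite{Law}.

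\subsection{The network}

Fix integers $B\ge2$ and $r,M\ge1$. Put $L=B^r$ and $\Sigma=\{0,\ldots,B-1\}$. We identify the numbers $0,\ldots,L-1$ with the words in $\Sigma^r$, most significant digit first.

The network has \textbf{wires} $(j,l,w)$, where $1\le j\le M$, the level $l$ lies in $\{0,\ldots,r\}$, and $w\in\Sigma^r$. The wires of level $0$ are called \textbf{tokens}. They form a set $I$ of size $ML$. For all $j$, all $l\ge1$, $p\in\Sigma^{l-1}$ and $z\in\Sigma^{r-l}$, there is a \textbf{switch} $s=(j,l,p,z)$. For $a,b\in\Sigma$, its input $a$ is the wire $(j,l-1,paz)$ and its output $b$ is the wire $(j,l,pbz)$. There are $MLr/B$ switches.

A map $h:I\to\{0,\ldots,L\}$ gives values to all wires by the following rule: each switch puts its input values on its outputs $0,\ldots,B-1$ in nondecreasing order. Thus output $b$ is the minimum, over all sets of $b+1$ inputs, of the maximum of the set. In this way we regard the network as a circuit of min and max gates.

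\begin{definition}
The map $h$ is \textbf{sorted} if every wire $(j,r,w)$ has value $w$. It is \textbf{feasible} if for every $t<L$ at most $M(t+1)$ tokens $x$ have $h(x)\le t$.
\end{definition}

\begin{lemma}\label{L:sorted}
The map $h$ is sorted if and only if it is feasible and every wire $(j,r,w)$ has value at most $w$.
\end{lemma}
\begin{proof}
All levels carry the same multiset of values, so a sorted map is feasible. Conversely, for each $t<L$ the $M(t+1)$ wires $(j,r,w)$ with $w\le t$ have values at most $t$. By feasibility no other wire of level $r$ does. Hence $(j,r,w)$ has value exactly $w$.
\end{proof}

\begin{lemma}\label{L:network}
Let $h$ be sorted and let $s=(j,l,p,z)$ be a switch. There is a permutation $\pi_s$ of $\Sigma$ such that, for every $a$, the value of input $a$ of $s$ begins with $p\,\pi_s(a)$. Moreover, every assignment of permutations to the switches arises from some sorted $h$.
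\end{lemma}
\begin{proof}
We show by downward induction on $l$ that the value of $(j,l,w)$ agrees with $w$ in the first $l$ digits. This holds for $l=r$. If it holds for $l$, the outputs of $s$ carry words beginning with $p0,\ldots,p(B-1)$. The inputs carry the same words in some order. This defines $\pi_s$ and proves the claim for $l-1$.

Now let permutations $\pi_s$ be given. Put $w$ on $(j,r,w)$. Going down the levels, copy the word on output $\pi_s(a)$ of each switch $s$ to its input $a$. By the same induction, the word on output $b$ begins with $pb$. So the outputs of each switch are its inputs in increasing order. The words that arrive at the tokens therefore form the required map.
\end{proof}

Let $\beta=\lfloor\log B!\rfloor$, and fix a surjection $\mathit{code}$ from the permutations of $\Sigma$ onto $\{0,1\}^\beta$. Let $\varphi$ be a CNF formula without empty clauses such that
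\begin{equation}\label{E:capacity}
\varphi\text{ has at most }\beta MLr/B\text{ variables.}
\end{equation}
Give each variable its own pair $(s,i)$, where $s$ is a switch and $1\le i\le\beta$. A sorted map then defines a truth assignment: the variable receives bit $i$ of $\mathit{code}(\pi_s)$. By Lemma~\ref{L:network}, all assignments occur.

An \textbf{atom} $[g\le t]$, with \textbf{threshold} $t<L$, states that the wire $g$ has value at most $t$. For a switch $s=(j,l,p,z)$ and a permutation $\pi$, let $\omega$ be the largest word in $\Sigma^{r-l}$ and put
\[
\theta_{s,\pi}=\bigwedge_{a\in\Sigma}\big[(j,l-1,paz)\le p\,\pi(a)\,\omega\big].
\]
Obtain $\varphi^*$ from $\varphi$ as follows. Replace each literal, on the variable $(s,i)$ say, by the disjunction of those $\theta_{s,\pi}$ for which bit $i$ of $\mathit{code}(\pi)$ makes the literal true. Finally, let
\[
\Phi=\varphi^*\wedge\bigwedge_{j,w}\big[(j,r,w)\le w\big].
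\]
Note that $\Phi$ contains no negation.

\begin{lemma}\label{L:formula}
The following are equivalent: $\varphi$ is satisfiable; some sorted map satisfies $\Phi$; some feasible map satisfies $\Phi$.
\end{lemma}
\begin{proof}
The last two statements are equivalent by Lemma~\ref{L:sorted}. For a sorted map, $\theta_{s,\pi}$ says that $\pi_s(a)\le\pi(a)$ for all $a$. Since both are permutations, it says that $\pi_s=\pi$. So a sorted map satisfies $\Phi$ exactly when its truth assignment satisfies $\varphi$.
\end{proof}

\subsection{The game}

We define a coloured Muller game $\G_\varphi$.
\begin{itemize}
\item The positions are the nodes of the syntax tree of $\Phi$, the gates of the circuit, and the tokens. Player 0 owns the disjunctions and the min gates. Player 1 owns the rest.
\item Edges lead from each node of $\Phi$ to its children, from each atom $[g\le t]$ to the gate or token $g$, from each gate to its inputs, and from each token to the root of $\Phi$.
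\item The colours are the tokens and the numbers $0,\ldots,L-1$. A token $x$ has colour $x$. An atom has its threshold as its colour. All other positions have colour $0$.
\item A set $D$ of colours is in $\Omega$ if it contains a number $t$ such that $|D\cap I|\le M(t+1)$.
\end{itemize}
To make the arena bipartite, subdivide each edge between two positions of one player by a position of the other, of colour $0$. The winning condition is a variant of the one that Dziembowski, Jurdzi\'nski and Walukiewicz \cite{DJW} use for their memory lower bound.

The game has $(M+1)L$ colours and, for fixed $B$, it has $O(MLr+|\varphi|)$ positions and edges.

For $B=2$ we also use the \textbf{unfolded} game. Here each atom $[g\le t]$ receives a private copy of the circuit that computes $g$, unfolded into a tree of size $O(L)$. Copies keep their owners and colours, and the shared circuit is discarded. The unfolded game has $O((ML+|\varphi|)L)$ positions. Deleting the root leaves a forest, so its arena is planar and has treewidth at most two.

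\begin{lemma}\label{L:game}
Player 0 wins $\G_\varphi$ from the root if and only if $\varphi$ is satisfiable. The same holds for the unfolded game.
\end{lemma}
\begin{proof}
One proof covers both games. A \textbf{round} is the part of a play between consecutive visits to the root. Each round passes through exactly one atom and one token.

Suppose that a feasible $h$ satisfies $\Phi$. Let Player 0 always choose a true disjunct, and an input of least value at a min gate. Each round then reaches a true atom $[g\le t]$, and the values do not increase on the way from $g$ to the token $x$. So $h(x)\le t$. Let $t^*$ be the largest number seen infinitely often. Every token $x$ seen infinitely often has $h(x)\le t^*$, and there are at most $M(t^*+1)$ such tokens. Hence Player 0 wins.

Conversely, suppose that Player 0 wins. The condition can be written as a Rabin condition. For each $t$ and each $Y\subseteq I$ with $|Y|\le M(t+1)$, take the pair formed by the positions of colour $t$ and the positions with a colour in $I\setminus Y$. Whenever Player 0 wins a Rabin game, she has a positional winning strategy \cite{EJ}. Fix one, and call a round \emph{consistent} if it follows this strategy. Player 1 can produce consistent rounds in any order.

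Let $h(x)$ be the least threshold of a consistent round with token $x$, and let $h(x)=L$ if there is no such round. Fix $t<L$ such that some token has $h(x)\le t$. Player 1 can cycle through all consistent rounds with threshold at most $t$. This play sees every token with $h(x)\le t$ infinitely often, and sees no number above $t$. As Player 0 wins it, there are at most $M(t+1)$ such tokens. So $h$ is feasible.

Let $[g\le t]$ be an atom on a consistent round. Every token at which this round can consistently end has value at most $t$. By induction from the tokens, so does every gate on the way: at a max gate all inputs are consistent continuations, and at a min gate one input is. So the atom is true. The same induction in $\Phi$ shows that every node on a consistent round is true, including the root. By Lemma~\ref{L:formula}, $\varphi$ is satisfiable.
\end{proof}

It remains to choose $B$, $r$ and $M$.

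\begin{theorem}\label{T:eth}
Assume ETH. There is $\gamma>0$ such that, for every colour bound $\kappa$, bipartite coloured Muller games with $n$ positions and at most $\kappa(n)$ colours
\begin{enumerate}
\item cannot be decided in time $O^*(2^{\gamma f_1(n,\kappa(n))})$, even on arenas with $O(n)$ edges;
\item cannot be decided in time $O^*(2^{\gamma f_2(n,\kappa(n))})$ on planar arenas of treewidth at most two.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $B=2$, so that $\beta=1$. We claim that there is $\alpha>0$ with the following property, for $i=1,2$ and all sufficiently large $N$ and $k\le n$. Every 3-CNF formula of length $N\le\alpha f_i(n,k)$ has a game of the kind required in part $i$, with at most $n$ positions and at most $k$ colours. Below, $c$ is a large absolute constant.

\emph{Case $i=1$.} Let $M=1$ and let $r$ be least with $r2^{r-1}\ge N$. Then \eqref{E:capacity} holds. The game $\G_\varphi$ has at most $cN$ positions and edges. It has $k'=2^{r+1}$ colours, and $k'\log k'\le cN$. If $cN\le f_1(n,k)$, then $cN\le n$ and $k'\le k$.

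\emph{Case $i=2$.} The unfolded game has at most $c(ML+N)L$ positions. Put $k'=\min\{k,\lfloor n/(4c)\rfloor\}$, so that $k'=\Theta(k)$. Let $L=2^r$ be the largest power of two with $L\le k'/2$ and $ck'L^2\le n$. Then
\[
r\ge\max\Big\{1,\ \min\Big\{\log k'-2,\ \tfrac12\log\frac{n}{ck'}-1\Big\}\Big\}
=\Omega\big(\log\min\{k,2n/k\}\big).
\]
Let $M=\lfloor k'/L\rfloor-1$. Then $(M+1)L\le k$ and $ML\ge k'/3$. Hence $MLr/2\ge\alpha f_2(n,k)\ge N$ for a suitable $\alpha$, and \eqref{E:capacity} holds. The number of positions is at most $ck'(1+r/2)L\le ck'L^2\le n$. This proves the claim.

Write $f(n)=f_i(n,\kappa(n))$. The definition of a colour bound gives $f(n)/\log n\to\infty$, and $f(n+1)\le4f(n)$ for large $n$. Given a formula of large length $N$, find the least $n$ with $\alpha f(n)\ge N$. Then $f(n)\le4N/\alpha$ and $n=2^{o(N)}$. Build the game of the claim. Pad it to exactly $n$ positions with Player 0 positions of colour $0$ whose only edge leads to the root. This takes time polynomial in $n$ and preserves the restrictions on the arena. By Lemma~\ref{L:game}, an algorithm as in the statement decides satisfiability in time $2^{4\gamma N/\alpha+o(N)}$. For $\gamma<\alpha\delta/4$ this contradicts ETH.
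\end{proof}

\begin{theorem}\label{T:seth}
Assume SETH. For every $\varepsilon\in(0,1)$ there is a constant $a$ such that bipartite coloured Muller games with $k$ colours and at most $ak\log k$ positions cannot be decided in time $O^*((k!)^{1-\varepsilon})$.
\end{theorem}
\begin{proof}
By Stirling's formula we can fix $B$ with $\beta\ge(1-\varepsilon/4)B\log B$. Take $d$ from SETH for $\eta=\varepsilon/2$, and let $\varphi$ have $N$ variables and length at most $dN$. Let $L=B^r$ be the largest power of $B$ not exceeding $N/\log^2N$, and let $M=\lceil NB/(\beta Lr)\rceil$. Then \eqref{E:capacity} holds, and $M\to\infty$ as $N\to\infty$. So $\G_\varphi$ has $k=(M+1)L=(1+o(1))NB/(\beta r)$ colours. Both $r\log B$ and $\log k$ are $(1+o(1))\log N$. Hence
\[
k\log k=(1+o(1))\,\frac{B\log B}{\beta}\,N.
\]
The game has $O(N)=O(k\log k)$ positions, with constants that depend only on $\varepsilon$. Since $k!\le2^{k\log k}$ and $(1-\varepsilon)/(1-\varepsilon/4)<1-\varepsilon/2$, the supposed algorithm would decide $\varphi$ in time $O(2^{(1-\varepsilon/2)N})$.
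\end{proof}

Theorem~\ref{T:seth} is matched by the $O^*(k!\binom nk)$ algorithm of \cite{LKX25}, because $\binom nk=(k!)^{o(1)}$ when $n=O(k\log k)$.

The games in Theorem~\ref{T:eth}(1) and Theorem~\ref{T:seth} use $o(N)$ colours, so $\Omega$ can be written out in time $2^{o(N)}$. These bounds therefore also hold when $\Omega$ is listed explicitly. The same is true of Theorem~\ref{T:eth}(2) when $\kappa(n)=o(n)$.

\section{Deciding games on arenas with small separators}\label{S:sep}

Fix a multicoloured Muller game $\G$ and a set $S\subseteq V$. The connected components of the underlying graph with $S$ deleted are called \textbf{pieces}. We modify the recursion of McNaughton and Zielonka so that the part of a subgame inside a piece depends only on the colours of that piece and on its neighbours in $S$. The obstacle is that removing positions can create a new dominion inside a piece. We remove such dominions as soon as they appear.

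\begin{definition}
A subarena $X$ is \textbf{clean} if every dominion of $X$, of either player, meets $S$.
\end{definition}

No edge joins two different pieces. So if a $\sigma$-dominion avoids $S$, then its intersection with some piece is also a $\sigma$-dominion.

\begin{definition}
Let $X$ be a subarena and $T\subseteq X$. The \textbf{closure} $\Cl_\sigma(T,X)$ is the least set $Z$ with $T\subseteq Z\subseteq X$ that is closed under the following rules.
\begin{itemize}
\item[(R1)] Add $v\in X\cap V_\sigma$ if some successor of $v$ is in $Z$. Add $v\in X\cap V_\opp$ if all its successors in $X$ are in $Z$.
\item[(R2)] Add a subarena $D\subseteq X$ if $D$ lies in one piece, Player $\sigma$ fully wins $D$, and all successors in $X$ of positions of $D\cap V_\opp$ are in $D\cup Z$.
\end{itemize}
\end{definition}

Both rules are monotone in $Z$, so the least set exists. Rule (R1) alone gives the attractor. Rule (R2) is similar to the attraction of tangles in van Dijk's algorithm for parity games \cite{vD}.

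\begin{lemma}\label{L:closure}
Let $Z=\Cl_\sigma(T,X)$ and $X'=X\setminus Z$.
\begin{enumerate}
\item $X'$ is a $\sigma$-trap in $X$, and every $\sigma$-dominion of $X'$ meets $S$. If every $\opp$-dominion of $X$ meets $S$, then $X'$ is clean.
\item Player $\sigma$ has a strategy in $\G(X)$ under which every play from $Z$ visits $T$ or is won by Player $\sigma$.
\item If $T\subseteq\Win_\sigma(X)$, then $\Win_\opp(X)=\Win_\opp(X')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Closure under (R1) makes $X'$ a $\sigma$-trap. A $\sigma$-dominion of $X'$ inside a piece would have been added to $Z$ by (R2). Every $\opp$-dominion of the $\sigma$-trap $X'$ is a $\opp$-dominion of $X$.

(2) Apply the rules one at a time to obtain $T=Z_0\subsetneq Z_1\subsetneq\cdots\subsetneq Z_t=Z$. The rank of $v\in Z$ is the least $i$ with $v\in Z_i$. Suppose that the play is at a position of rank $i>0$. If step $i$ used (R1), Player $\sigma$ can ensure that the next position has lower rank. If step $i$ added $D$ by (R2), Player $\sigma$ follows a winning strategy of $\G(D)$ until the play enters $Z_{i-1}$. Until then the play stays in $D$. So either the rank drops to $0$, or the play eventually follows a winning strategy in some $\G(D)$ forever.

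(3) Since $X'$ is a $\sigma$-trap, $\Win_\opp(X')\subseteq\Win_\opp(X)$. By (2), $Z\subseteq\Win_\sigma(X)$. From $\Win_\sigma(X')$, Player $\sigma$ wins $\G(X)$ by following a winning strategy of $\G(X')$, and switching to a winning strategy from $Z$ if the opponent moves there.
\end{proof}

\begin{lemma}\label{L:recursion}
Let $X$ be a nonempty clean subarena, and let $\lambda(X)$ favour Player $\sigma$. For $c\in\lambda(X)$ put $X^c=X\setminus\Cl_\sigma(V^c\cap X,X)$ and $T^c=S\cap\Win_\opp(X^c)$.
\begin{enumerate}
\item If every $T^c$ is empty, then Player $\sigma$ fully wins $X$.
\item For every $c\in\lambda(X)$ we have $\Win_\sigma(X)=\Win_\sigma\big(X\setminus\Cl_\opp(T^c,X)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $X^c$ is a $\sigma$-trap in $X$, the set $\Win_\opp(X^c)$ is empty or a $\opp$-dominion of $X$. So $T^c\subseteq\Win_\opp(X)$, and (2) follows from Lemma~\ref{L:closure}(3).

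Suppose that every $T^c$ is empty. Since $X$ is clean, Player $\sigma$ fully wins every $X^c$. If $\lambda(X)=\emptyset$, then Player $\sigma$ wins all plays. Otherwise she plays in phases, cycling through the colours $c\in\lambda(X)$. In the phase for $c$ she follows a winning strategy of $\G(X^c)$ while the play is in $X^c$. Once the play is outside $X^c$, she switches to the strategy of Lemma~\ref{L:closure}(2). The phase ends one move after a visit to $V^c$. She wins every play in which some phase never ends. In every other play, the set of colours seen infinitely often is $\lambda(X)$, which favours her.
\end{proof}

These lemmas give the algorithm in Figure~\ref{F:alg}.

\begin{figure}[H]
\centering\small
\begin{tabular}{l}
\textbf{Input}: a multicoloured Muller game $\G$ and a set $S\subseteq V$\\
\textbf{Output}: $\Win_1(V)$\\
$Y\leftarrow V\setminus\Cl_0(\emptyset,V)$; \ $X_0\leftarrow Y\setminus\Cl_1(\emptyset,Y)$;\\
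$(W_0,W_1)\leftarrow\textsc{Solve}(X_0)$; \ \textbf{return} $Y\setminus W_0$\\[2mm]
\textbf{function} $\textsc{Solve}(X)$ \quad (every result is stored in a table)\\
\quad \textbf{if} a result for $X$ is stored \textbf{then return} it;\\
\quad $\sigma\leftarrow$ the player favoured by $\lambda(X)$;\\
\quad \textbf{for} $c\in\lambda(X)$ \textbf{do}\\
\qquad $(W_0,W_1)\leftarrow\textsc{Solve}(X\setminus\Cl_\sigma(V^c\cap X,X))$; \ $T\leftarrow S\cap W_\opp$;\\
\qquad \textbf{if} $T\ne\emptyset$ \textbf{then}\\
\qquad\quad $(W_0,W_1)\leftarrow\textsc{Solve}(X\setminus\Cl_\opp(T,X))$;\\
\qquad\quad $W_\opp\leftarrow X\setminus W_\sigma$; \ \textbf{return} $(W_0,W_1)$\\
\qquad \textbf{end}\\
\quad \textbf{end}\\
\quad $W_\sigma\leftarrow X$; \ $W_\opp\leftarrow\emptyset$; \ \textbf{return} $(W_0,W_1)$
\end{tabular}
\caption{Algorithm 1}\label{F:alg}
\end{figure}

\begin{lemma}\label{L:correct}
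For every clean $X$, $\textsc{Solve}(X)$ returns the winning regions of $\G(X)$. Algorithm 1 returns $\Win_1(V)$.
\end{lemma}
\begin{proof}
The recursive calls are made on proper subsets of $X$, which are clean by Lemma~\ref{L:closure}(1). The first claim follows by induction from Lemma~\ref{L:recursion}. Two applications of Lemma~\ref{L:closure}(1) show that $X_0$ is clean. By Lemma~\ref{L:closure}(3), $\Win_1(V)=\Win_1(Y)$ and $\Win_0(Y)=\Win_0(X_0)$.
\end{proof}

For $S=V$ there are no pieces, every subarena is clean, and closures are attractors. Running \textsc{Solve} with one shared table then recovers the following bound of \cite{LKX25}.

\begin{corollary}\label{C:all}
For any $U\subseteq V$, the games on all subarenas contained in $U$ can be decided in total time $O^*(2^{|U|})$. \qed
\end{corollary}

\section{Implementation}

We now bound the size of the table in Algorithm 1. For a piece $P$, let $\partial P\subseteq S$ be the set of successors of positions of $P$ that lie outside $P$, and let $P^+=P\cup\partial P$. Let $m\ge1$ be an upper bound on all $|P^+|$, and put $q=k+|S|$.

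Every argument of \textsc{Solve} is the last term of a \textbf{history} $X_0\supsetneq X_1\supsetneq\cdots\supsetneq X_t$, in which
\[
X_i=X_{i-1}\setminus Z_i,\qquad Z_i=\Cl_{\sigma_i}(T_i,X_{i-1}).
\]
Step $i$ either \emph{uses a colour} $c$, and then $T_i=V^c\cap X_{i-1}$, or uses no colour, and then $T_i\subseteq S$. No colour is used twice. A history assigns \textbf{times} as follows, with the value $\infty$ when the event in question does not occur.
\begin{itemize}
\item For $c\in C$, $\tau(c)$ is the step that uses $c$.
\item For $s\in S$, $\tau(s)$ is the step $i$ with $s\in Z_i$.
\item For $v\in V\setminus S$, $\tau(v)$ is the first step that uses a colour of $v$.
\end{itemize}
A position $v\notin S$ may be removed before step $\tau(v)$. The \textbf{type} of a piece $P$ is the list of the nonempty sets $\{v\in P^+\mid\tau(v)=i\}$, in increasing order of finite $i$, each marked with $\sigma_i$. The numbers $i$ themselves are not recorded.

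\begin{lemma}\label{L:local}
The type of $P$ determines $X_t\cap P^+$.
\end{lemma}
\begin{proof}
Put $R_i=\{v\in X_{i-1}\cap P^+\mid\tau(v)=i\}$. No position of $X_{i-1}$ has a colour that was used before step $i$. Therefore
\[
R_i=(T_i\cap P)\cup(Z_i\cap\partial P).
\]
Call an application of (R1) to a position of $P$, or of (R2) to a subset of $P$, a \emph{$P$-rule}. No other application adds positions of $P$. Whether a $P$-rule applies to a set $Z$ depends only on $\sigma_i$, $X_{i-1}\cap P^+$ and $Z\cap P^+$.

Let $K$ be the closure of $R_i$ under the $P$-rules. We claim that $K=Z_i\cap P^+$. The right side contains $R_i$ and is closed under the $P$-rules, so it contains $K$. Conversely, derive $Z_i$ from $T_i$ one rule at a time. The part of the current set in $P^+$ always lies in $K$. Indeed, $T_i\cap P^+\subseteq R_i$, every added position of $\partial P$ is in $R_i$, and every added position of $P$ comes from a $P$-rule, which by monotonicity applies to $K$ as well.

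So $X_i\cap P^+$ is a function of $X_{i-1}\cap P^+$, $R_i$ and $\sigma_i$. Moreover, if $R_i=\emptyset$ then $K=\emptyset$. Rule (R1) adds nothing to the empty set because $X_{i-1}$ is a subarena, and (R2) adds nothing because $X_{i-1}$ is clean. Hence $X_i\cap P^+$ changes only at the steps listed in the type, and the type determines each change. All histories start at the same $X_0$, which proves the lemma.
\end{proof}

Multiplying the numbers of types of the separate pieces would only give a bound exponential in $n$. But the types are not independent: all of them are determined by the times and players of the $q$ elements of $C\cup S$.

\begin{lemma}\label{L:count}
Algorithm 1 calls \textsc{Solve} on at most $(6+18nm^2/q)^q$ distinct sets.
\end{lemma}
\begin{proof}
To a history we attach $y\in\mathbb R^{C\cup S}$ and $\xi\in\{1,-1\}^{C\cup S}$. If $\tau(z)=i$ is finite, let $y_z=4^{-i}$ and $\xi_z=(-1)^{\sigma_i}$. Otherwise let $y_z=0$ and $\xi_z=1$. Fix one of the $2^q$ values of $\xi$, and consider only the histories with this value.

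Put $J(v)=\{v\}$ for $v\in S$, and $J(v)=\lambda(v)$ for $v\notin S$. Define the linear forms
\[
\ell_v(y)=\sum_{z\in J(v)}y_z,\qquad \ell'_v(y)=\sum_{z\in J(v)}\xi_zy_z.
\]
If $\tau(v)=\infty$, both forms vanish. Otherwise one term has absolute value $4^{-\tau(v)}$. The absolute values of the remaining terms add up to less than a third of this, because different colours are used at different steps. Consequently:
\begin{itemize}
\item $\tau(u)<\tau(v)$ if and only if $\ell_u(y)-2\ell_v(y)>0$;
\item $\tau(v)$ is finite and $\sigma_{\tau(v)}=\sigma$ if and only if $(-1)^\sigma\ell'_v(y)>0$.
\end{itemize}
Take the inequalities of the first kind for all $u,v$ that lie in a common $P^+$, and those of the second kind for all $v$ and $\sigma$. This is a list of $Q\le3nm^2$ inequalities $\psi_j(y)>0$, where the $\psi_j$ are linear forms on $\mathbb R^q$. Their truth values determine the types of all pieces. They also determine $X_t\cap S=\{s\in X_0\cap S\mid\tau(s)=\infty\}$. By Lemma~\ref{L:local}, they determine $X_t$.

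It remains to count the sets $\{j\mid\psi_j(y)>0\}$ for $y\in\mathbb R^q$. Any $q+1$ of the forms satisfy a relation $\sum a_j\psi_j=0$ with some $a_j>0$. No $y$ makes exactly those with $a_j>0$ positive, since the sum would then be positive. So no set of $q+1$ indices is shattered. By the Sauer--Shelah lemma \cite{Sau,She}, the number of sets is at most
\[
\sum_{i\le q}\binom Qi\le\binom{Q+q}{q}\le\big(e(1+Q/q)\big)^q.
\]
Multiplying by $2^q$ gives the bound.
\end{proof}

\begin{theorem}\label{T:sep}
Given a multicoloured Muller game and a set $S$ such that $|P^+|\le m$ for all pieces $P$, the game can be decided in time $O^*\big(2^m(6+18nm^2/q)^q\big)$, where $q=k+|S|$.
\end{theorem}
\begin{proof}
Using Corollary~\ref{C:all}, list for each piece the subarenas that each player fully wins. This takes time $O^*(2^m)$. With these lists, a closure can be computed in time $O^*(2^m)$. Keep the table of \textsc{Solve} in a binary trie of depth $n$. Each new entry needs at most $k+1$ closures and $k+1$ calls. Now apply Lemmas~\ref{L:correct} and~\ref{L:count}.
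\end{proof}

\begin{theorem}\label{T:minor}
Fix a graph $H$. Multicoloured Muller games with $2\le k\le n$ colours, on arenas with no $H$ minor, can be decided in time $O^*(2^{O(f_2(n,k))})$. The hidden constants depend only on $H$.
\end{theorem}
\begin{proof}
A graph on $n$ vertices with no $H$ minor has $O(n)$ edges \cite{Mad}. One can find in polynomial time $O(\sqrt n)$ vertices whose deletion leaves components of at most $2n/3$ vertices \cite{AST}.

Let $d=\lceil n/k\rceil\le2n/k$. As in \cite{LT}, split components recursively until all have at most $d^2$ vertices. For each $i\ge0$, the split components with size in $\big((3/2)^id^2,(3/2)^{i+1}d^2\big]$ are disjoint, so they contribute $O((2/3)^{i/2}n/d)$ deleted vertices. Let $S$ consist of all deleted vertices and all vertices of degree greater than $d$. Then $|S|=O(n/d)=O(k)$, and we may take $m=2d^3$.

Suppose first that $2d^3\le k$. Then $2n/k\le k$, so $f_2(n,k)=k\log(2n/k)$. Also $2^m\le2^k$, $k\le q=O(k)$ and $nm^2/q\le4d^7$. Theorem~\ref{T:sep} gives the bound.

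Otherwise $k<2d^3\le(2n/k)^4$, so $k\log k\le4f_2(n,k)$. In this case the $O^*(k^{O(k)})$ algorithm of \cite{CJKLS} gives the bound.
\end{proof}

\section{Deciding large games with a smaller base}

We return to arbitrary arenas. Once some colours have been discarded, a subproblem can be described in two ways: by the positions that remain, or by the winners assigned to the discarded positions. We always use the shorter description.

For $D\subseteq C$ put $V_D=\{v\mid\lambda(v)\subseteq D\}$. For $A\subseteq V\setminus V_D$ and a player $\sigma$, consider the following game on $\mathcal A$. A play $v_0,v_1,\ldots$ stops at the first $i\ge1$ with $v_i\notin V_D$, and then Player $\sigma$ wins exactly when $v_i\in A$. Plays that never stop are judged by $\Omega$. Let $W_\sigma(D,A)\subseteq V$ be the winning region of Player $\sigma$. The next lemma is a form of the fixpoint characterisation of Emerson--Lei games; compare \cite{HLP}.

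\begin{lemma}\label{L:fix}
Let $D\ne\emptyset$ favour Player $\sigma$. Then $W_\sigma(D,A)$ is the largest set $Z$ with $Z\subseteq\Psi(Z)$, where
\[
\Psi(Z)=\bigcap_{c\in D}W_\sigma\big(D\setminus\{c\},\ A\cup(Z\cap V_D\cap V^c)\big).
\]
\end{lemma}
\begin{proof}
Let $W=W_\sigma(D,A)$. From a position of $W$, follow a winning strategy for $(D,A)$ in the game indexed by $c$. A play that never stops is won. A play that stops outside $V_D$ stops in $A$. A play that stops in $V_D\cap V^c$ stops in $W$, because the strategy goes on to win from there. Hence $W\subseteq\Psi(W)$.

Now let $Z\subseteq\Psi(Z)$. Starting in $Z$, Player $\sigma$ cycles through the colours $c\in D$, following a winning strategy in the game indexed by $c$ until that game stops. Each phase lasts forever and is won, or stops in $A$, or stops after at least one move in $Z\cap V_D\cap V^c$, where the next phase begins. If there are infinitely many phases, the set of colours seen infinitely often is exactly $D$. Hence $Z\subseteq W$.
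\end{proof}

\begin{theorem}\label{T:half}
Multicoloured Muller games can be decided in time $O^*(2^{n/2+k})$.
\end{theorem}
\begin{proof}
We compute $\Win_0(V)=W_0(C,\emptyset)$ recursively. Beforehand, for every $D$ with $|V_D|\le n/2$, we decide the games on all subarenas contained in $V_D$. By Corollary~\ref{C:all} this takes time $O^*(2^{k+n/2})$.

Suppose that $|V_D|\le n/2$ or $D=\emptyset$. To find $W_\sigma(D,A)$, make the positions outside $V_D$ absorbing. Remove the $\sigma$-attractor of $A$, and then the $\opp$-attractor of the other absorbing positions. In each attractor the corresponding player wins. What remains is a subarena $X\subseteq V_D$, and a player who moves out of $X$ loses. So the winners on $X$ are those of $\G(X)$. They have been precomputed, or, if $D=\emptyset$, all plays of $\G(X)$ have the same winner. For a starting position outside $V_D$, look one move ahead. This case takes polynomial time.

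In the remaining case we store the results. There are at most $2^{k+1+n/2}$ triples $(\sigma,D,A)$ with $|V_D|>n/2$. By determinacy, $W_\sigma(D,A)$ is the complement of $W_\opp(D,V\setminus(V_D\cup A))$, so we may assume that $D$ favours Player $\sigma$. The operator $\Psi$ is monotone. By Lemma~\ref{L:fix}, iterating it from $V$ gives $W_\sigma(D,A)$, with at most $k(n+1)$ calls on smaller sets of colours.
\end{proof}

\section{Applications}\label{S:app}

A Rabin or Streett game with $k$ pairs is a multicoloured Muller game on the same arena, with one colour for each $U_i$ and each $F_i$. So the algorithms transfer directly. The lower bounds need more work, because the Rabin form of $\Omega$ in Lemma~\ref{L:game} has exponentially many pairs. We replace its counting by a second copy of the network, and use the acyclicity argument of \cite{CPPST}.

Extend the arena of $\G_\varphi$ as follows. Add a primed copy of the circuit, in which Player 0 owns the max gates and Player 1 owns the rest. Each primed token $x'$ has an edge to the root. For $1\le t<L$, add Player 1 positions $u_t$ and $d_t$. Add edges from the root to $u_t$, from $u_t$ to $d_t$ and to all primed wires $(j,r,t)'$, and from $d_t$ to the root. Subdivide edges as before.

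The \textbf{labels} are the tokens and the numbers $0,\ldots,L-1$.
\begin{itemize}
\item The position $x$ is \emph{good} for the label $x$, and $u_t$ is good for $t-1$.
\item The position $x'$ is \emph{bad} for the label $x$. The position $d_t$ and all atoms with threshold $t$ are bad for $t$.
\end{itemize}
Each label other than $L-1$ gives one Rabin pair, consisting of its good positions and its bad positions. Call this game $\mathcal R_\varphi$. It has fewer than $(M+1)L$ pairs. Each pair has one good position, so $\mathcal R_\varphi$ is a KL game.

The unfolded version gives a private tree to every edge that enters either circuit, and copies inherit being good or bad. It is a Rabin game whose arena is a forest plus the root. Both versions obey the size bounds of Section~\ref{S:lower}.

\begin{lemma}\label{L:rabin}
Player 0 wins $\mathcal R_\varphi$ from the root if and only if $\varphi$ is satisfiable. The same holds for the unfolded version.
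\end{lemma}
\begin{proof}
Every round passes through exactly one good position and one bad position. So it has a good label and a bad label.

Suppose that a sorted $h$ satisfies $\Phi$. Give each token $x$ the rank $h(x)$, and each number $t$ the rank $t+\frac12$. Player 0 plays as in Lemma~\ref{L:game}, and chooses an input of greatest value at each primed max gate. A round through an atom with threshold $t$ ends at a token $x$ with $h(x)\le t$. A round through $u_t$ ends at $d_t$, or at some $x'$ with $h(x)\ge t$. In every round, therefore, the good label has smaller rank than the bad label. Among the labels that are good infinitely often, take one of least rank. It is bad only finitely often, so Player 0 wins.

Conversely, fix a positional winning strategy. Write $y\prec z$ if some consistent round has good label $y$ and bad label $z$. This relation is acyclic. Otherwise Player 1 repeats the rounds of a cycle, every label that is good infinitely often is also bad infinitely often, and Player 0 loses. Extend $\prec$ to a linear order. The rounds through $d_t$ give $0\prec1\prec\cdots\prec L-1$. Let $h(x)$ count the numbers that precede $x$. Then $x\prec t$ implies $h(x)\le t$, and $t-1\prec x$ implies $h(x)\ge t$.

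By the first implication and the induction in Lemma~\ref{L:game}, $h$ satisfies $\Phi$. In particular, $(j,r,t)$ has value at most $t$. By the second implication and the dual induction in the primed circuit, $(j,r,t)$ has value at least $t$. So $h$ is sorted, and $\varphi$ is satisfiable by Lemma~\ref{L:formula}.
\end{proof}

\begin{theorem}
Theorems~\ref{T:eth}, \ref{T:seth} and~\ref{T:minor} hold for Rabin games and for Streett games, with pairs in place of colours. Theorems~\ref{T:eth}(1), \ref{T:seth} and~\ref{T:minor} hold for KL games. On arbitrary arenas, all these games can be decided in time $O^*(2^{n/2+2k})$.
\end{theorem}
\begin{proof}
For the lower bounds, use Lemma~\ref{L:rabin} in place of Lemma~\ref{L:game}. Exchanging the players turns a Rabin game into a Streett game. For the upper bounds, apply Theorems~\ref{T:minor} and~\ref{T:half} with $2k$ colours. If $2k\le n$, then $f_2(n,2k)\le4f_2(n,k)$. If $2k>n$, then $n<2f_2(n,k)$, and Corollary~\ref{C:all} can replace Theorem~\ref{T:minor}.
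\end{proof}

\section{Conclusion}

The boundary between small and large games was introduced in \cite{LKX23} as the point where two running times cross. Under ETH it is a property of the problem itself. For colour bounds $k=o(n/\log n)$ the games can be decided in time $O^*(2^{o(n)})$, and for colour bounds $k=\Omega(n/\log n)$ they cannot. On planar arenas the boundary moves to $k=\Theta(n)$.

Several questions remain. When $k=\Omega(n/\log n)$ and $k=o(n)$, the best base of the exponential is at most $\sqrt2$ and, under ETH, greater than $1$. We do not know its value. Algorithm 1 stores all its subgames, and we do not know whether the bound of Theorem~\ref{T:minor} can be reached in polynomial space. Finally, unfolding duplicates good positions, so our planar lower bound does not cover KL games, which may be easier on planar arenas.

\begin{thebibliography}{99}\small

\bibitem{AST} N. Alon, P. Seymour and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In \emph{STOC}, 1990.

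\bibitem{CJKLS} C. S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan. Deciding parity games in quasipolynomial time. In \emph{STOC}, 252--263, 2017.

\bibitem{CPPST} A. Casares, M. Pilipczuk, M. Pilipczuk, U. S. Souza and K. S. Thejaswini. Simple and tight complexity lower bounds for solving Rabin games. arXiv:2310.20433, 2023.

\bibitem{vD} T. van Dijk. Attracting tangles to solve parity games. In \emph{CAV}, 2018.

\bibitem{DV} A. Di Stasio and M. Y. Vardi. Rabin games revisited. arXiv:2610.15495, 2026.

\bibitem{DJW} S. Dziembowski, M. Jurdzi\'nski and I. Walukiewicz. How much memory is needed to win infinite games? In \emph{LICS}, 99--110, 1997.

\bibitem{EJ} E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. \emph{SIAM J. Comput.} 29(1):132--158, 1999.

\bibitem{HJP} D. Hausmann, M. Jurdzi\'nski and N. Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500, 2026.

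\bibitem{HLP} D. Hausmann, M. Lehaut and N. Piterman. Symbolic solution of Emerson-Lei games for reactive synthesis. In \emph{FoSSaCS}, 2024.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63(4):512--530, 2001.

\bibitem{Law} D. H. Lawrie. Access and alignment of data in an array processor. \emph{IEEE Trans. Comput.} C-24(12):1145--1155, 1975.

\bibitem{LKX23} Z. Liang, B. Khoussainov and M. Xiao. Two new algorithms for solving M\"uller games and their applications. arXiv:2311.04655, 2023.

\bibitem{LKX25} Z. Liang, B. Khoussainov and M. Xiao. Deciding regular games: a playground for exponential time algorithms. In \emph{MFCS}, 2025. arXiv:2405.07188.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9(3):615--627, 1980.

\bibitem{Mad} W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. \emph{Math. Ann.} 174:265--268, 1967.

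\bibitem{MST} R. Majumdar, I. Sa\u{g}lam and K. S. Thejaswini. Rabin games and colourful universal trees. arXiv:2401.07548, 2024.

\bibitem{McN} R. McNaughton. Infinite games played on finite graphs. \emph{Ann. Pure Appl. Logic} 65(2):149--184, 1993.

\bibitem{Sau} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13:145--147, 1972.

\bibitem{She} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41:247--261, 1972.

\bibitem{Zie} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoret. Comput. Sci.} 200:135--183, 1998.

\end{thebibliography}

\end{document}
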